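# How Many Datasets Does It Take? Win Probabilities from Complete Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ algorithms are ranked on $n$ datasets, and we wish to estimate the probability that each of them wins the next one. Counting wins requires order $m$ datasets. We ask how many are needed when complete rankings are available and each score is a fixed strength plus independent log-concave noise. The answer is governed by $h_m$, the hazard rate of the noise at its upper $1/m$ quantile. For every such noise with finite Fisher information, order $h_m^2$ datasets are necessary and sufficient for any fixed small error in total variation. This is order $\log m$ for Gaussian noise, and a constant for Gumbel, logistic and Laplace noise. A single estimator attains these orders with no knowledge of the noise and no bound on the strengths. In contrast, weighted averages of rank counts still require order $m$ datasets. For the Plackett–Luce model with arbitrary weights, we further show that the minimax Kullback–Leibler risk from top-$K$ lists is of order $m/(Kn)$.

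## 1 Introduction

A benchmark study produces a complete ranking on every dataset, but the maximum likelihood estimator (MLE) of the win probabilities reads only its first entry. Painsky [1] argues that the remaining entries are valuable, and proposes to combine the numbers of first, second and lower places linearly. The guarantees in [1] still require the number of datasets to grow linearly with the number of algorithms. Without assumptions this is unavoidable, since the losers may be ordered uniformly at random.

The same paper points to a natural setting for comparative studies, in which the scores are independent and normal with different means. It observes that this setting is not covered by the Plackett–Luce model. This raises a basic question. In such a setting, how many datasets does it take to learn the win probabilities? Do the lower ranks save a constant factor, or can a short benchmark evaluate a very large field?

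In this work we answer this question for log-concave noise. The saving may be exponential or even larger, and it is determined by the upper tail of the noise. Gaussian scores require order $\log m$ datasets. Under Plackett–Luce the requirement does not grow with $m$ at all. We also show that no linear weighting of the ranks achieves these savings, even if an Oracle selects the weights.

## 2 Related Work

Most finite-sample results for ranking models concern the vector of strengths $\theta$, restricted to a bounded box. For Plackett–Luce, Hajek, Oh and Xu [2] give upper and lower bounds for partial rankings. Seshadri, Ragain and Ugander [3] prove $\mathbb E\|\hat\theta-\theta\|_2^2\le c_bm/n$ for complete rankings. Their result assumes $\|\theta\|_\infty\le b$ and $n\ge C_b\log m$, and $c_b$ grows exponentially with $b$. Vojnović and Yun [4] treat other known noise laws, again in a box. A fixed box excludes common situations, such as Zipf win probabilities or one favorite against a large field. We impose no box.

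The work closest to our model is that of Alovisetti, Mussi and Metelli [5], who also consider unknown log-concave noise and complete rankings. They recover the *order* of the strengths to a given tolerance, from a number of rankings that is logarithmic in $m$. Our target is the vector of win probabilities, and knowing the order does not settle this problem. Learning a monotone distribution on $m$ points takes order $\log m$ samples, by Birgé's theory [6]. Our scheme removes this cost as well, using a single additional ranking. We are not aware of published results that determine the order of the sample size for win probabilities with unrestricted strengths.

Several of our tools are borrowed. The deterministic step in Proposition 1 is a form of the sort-by-degree bound of Balcan et al. [7]. Bounding the derivative of a win probability by a hazard rate is familiar from bandit analysis [8]. Section 5 combines rank breaking [9] with stick breaking and Laplace's add-one rule. Proposition 3 adapts the "new better than used" argument of reliability theory [10].

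## 3 Definitions and Problem Statement

On each dataset, algorithm $j\in\{1,\dots,m\}$, $m\ge2$, obtains the score
$$X_j=\theta_j+Z_j .$$
Here $\theta\in\mathbb R^m$ is arbitrary. The variables $Z_j$ are independent across algorithms and datasets, with a common log-concave density $f$. We observe only the rankings. Let $p_j$ be the probability that $j$ has the highest score. As in [1], we use
$$D_{\rm TV}(p,\hat p)=\sum_j|p_j-\hat p_j|,\qquad D_{\rm KL}(p\|\hat p)=\sum_jp_j\log\frac{p_j}{\hat p_j}.$$
The letters $c,C$ denote positive universal constants, which may change from line to line.

Let $\bar F$ be the survival function of the noise, and let $J(u)=f(\bar F^{-1}(u))$, with $J(0)=J(1)=0$. Log-concavity of $f$ implies that $J$ is concave [11], and that $\bar F$ is log-concave. Rescaling the scores does not change the rankings, so we assume $J(1/2)=1/2$. That is, the hazard rate $f/\bar F$ equals one at the median. Define
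$$h=h_m=mJ(1/m),$$
the hazard rate at the upper $1/m$ quantile. By concavity, $J(u)/u$ is nonincreasing, $h\ge1$, and
$$\min(u,1-u)\le J(u)\le1,\qquad J(u)\le h\max(u,2/m). \tag{1}$$
Let $I=\int f'^2/f$ be the Fisher information, with $I=\infty$ if $f$ is not absolutely continuous. Our object of interest is
$$R(m,n,f)=\inf_{\hat p}\sup_{\theta\in\mathbb R^m}\mathbb ED_{\rm TV}(p,\hat p),$$
where the estimator may depend on $f$. We write $n^*(\varepsilon)$ for the smallest $n$ with $R(m,n,f)\le\varepsilon$.

The estimators of [1] are $\hat p^w=\frac1n\sum_iw_ir^{(i)}$, where $r^{(i)}_j$ counts the $i$th places of algorithm $j$ and $w$ is a probability vector. The MLE corresponds to $w_1=1$, and its risk is at most $\sqrt{m/n}$. Our first result shows that other weights do not change the order of the sample size.

**Theorem 1.** *For every $f$ and every $2\le n\le(m-1)/32$, there exists $\theta$ such that $\mathbb E\min_wD_{\rm TV}(p,\hat p^w)\ge c$.*

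Notice that the minimum is inside the expectation. Hence the theorem covers weights that depend on both the data and the true $p$.

## 4 The Noise Independent Scheme

We now introduce a nonlinear scheme. It first arranges the algorithms on a line and estimates the mass of a few intervals from the winners. It then divides each interval's mass according to the positions of its best-ranked members, however low they finished overall.

Set $k=\lfloor(n-1)/3\rfloor$, $B=\lceil k^{1/3}\log^2k\rceil$ and $D_r=(2k)^{(r+2)^2}$. If $k<2$ or $B>k$, which only happens for bounded $n$, we return the MLE. Otherwise we use three batches of $k$ datasets and one extra dataset.

> **Algorithm 1: Sort and Bisect**
>
> 1. For every pair of algorithms, record which one ranks higher on the majority of batch 1, breaking ties arbitrarily. Relabel the algorithms $1,\dots,m$ by decreasing number of pairwise victories.
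> 2. Sort the $k$ winners of batch 2 by label. The labels in positions $\lceil ik/B\rceil$, $1\le i<B$, become singleton blocks. The maximal intervals of remaining labels are also blocks, called *roots*, and have depth $0$.
> 3. Give each block a mass equal to its share of the winners in batch 3.
> 4. Process each interval $S$ of depth $r$ as follows, starting from the roots. If $|S|\le2D_r$, spread its mass uniformly. Otherwise, select its $D_r$ best-ranked members on the extra dataset, and cut $S$ immediately after the $(D_r/2)$th selected label. Each of the two resulting intervals has depth $r+1$ and receives half of the mass.
> 5. Return the resulting distribution $\hat p$.

**Theorem 2.** *For every log-concave $f$ and all $m$, $\theta$ and $n\ge2$, Algorithm 1 satisfies*
$$\mathbb ED_{\rm TV}(p,\hat p)\le C\left(\frac{h_m}{\sqrt n}+\frac{\log n}{n^{1/3}}\right).$$

The first term is the price of sorting. The second is the price of converting an order into probabilities, and it depends on neither $m$ nor $f$. The next theorem shows that the first term is needed.

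**Theorem 3.** *For every log-concave $f$ and all $m,n$,*
$$R(m,n,f)\ge c\min\left\{1,\ \frac{h_m}{\min(n,\sqrt{nI})}\right\}.$$
*This holds even if the scores themselves are observed.*

Together, the two theorems show that for every $\varepsilon$ below a universal constant,
$$c\max\left\{\frac{h_m^2}{I\varepsilon^2},\frac{h_m}{\varepsilon}\right\}\le n^*(\varepsilon)\le C\left(\frac{h_m^2}{\varepsilon^2}+\frac{\log^3(1/\varepsilon)}{\varepsilon^3}\right). \tag{2}$$
Let us examine this result.

- If $I<\infty$, then $n^*(\varepsilon)$ is of exact order $h_m^2$ for each fixed $\varepsilon$.
- If in addition $h_m\to\infty$, the order is $h_m^2/\varepsilon^2$ for all sufficiently large $m$, with constants that do not depend on $\varepsilon$.
- For every log-concave noise, the number of datasets stays bounded as $m$ grows if and only if the hazard rate is bounded.

The lower bound allows knowledge of $f$ and of the scores, while Algorithm 1 uses neither.

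## 5 The Plackett–Luce Scheme

Gumbel noise yields the Plackett–Luce model [12], in which the ranking is drawn without replacement with probabilities proportional to $p$. Here we obtain the optimal dependence on $n$ as well, under the stronger KL loss. We also allow each dataset to report only its top $K$ algorithms, as in the TabZilla table studied in [1].

We say that $l$ *beats* $j$ on a list if $l$ is listed and $j$ is not listed before it. Let $k=\lfloor(n-1)/2\rfloor$, and use one initial list and two batches of $k$ lists.

> **Algorithm 2: Stick Breaking**
>
> 1. Label the algorithms of the initial list $1,\dots,K$ in their order. Label the rest uniformly at random.
> 2. For $l>j$, let $A_{jl}$ count the lists of batch 1 on which $j$ beats $l$. Set $c_{jl}=(k+1)/(A_{jl}+1)$.
> 3. Let $A'_{jl}$ count the lists of batch 2 on which $l$ beats $j$. Set $\hat O_m=0$ and, for $j<m$,
> $$\hat O_j=\frac1{k-1}\Big(\sum_{l>j}c_{jl}A'_{jl}+\max_{l>j}c_{jl}\Big).$$
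> 4. Return $\displaystyle\hat p_j=\frac1{1+\hat O_j}\prod_{i<j}\frac{\hat O_i}{1+\hat O_i}$.

**Theorem 4.** *For every positive $p$, every $1\le K\le m$ and every $n\ge5$, Algorithm 2 satisfies*
$$\mathbb ED_{\rm KL}(p\|\hat p)\le\frac{8m}{K(n-4)}.$$
*Conversely, every estimator based on $n$ top-$K$ lists has $\sup_p\mathbb ED_{\rm TV}(p,\hat p)\ge c\min\{1,\sqrt{m/(Kn)}\}$.*

By Pinsker's inequality, the minimax TV risk is of order $\min\{1,\sqrt{m/(Kn)}\}$. The minimax KL risk is of order $m/(Kn)$ whenever $n\ge\max(5,m/K)$. In other words, a top-$K$ list is worth order $K$ independent winners. With complete rankings the KL risk is at most $8/(n-4)$, however many algorithms compete and however unequal they are.

## 6 Examples

The table reports orders of growth in $m$ for a fixed small $\varepsilon$. All rows but the last have $I<\infty$ and follow from (2). The last follows from the lower bound $ch_m/\varepsilon$ and the risk of the MLE.

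| Noise | $h_m$ | Best estimator | Best linear weights |
|---|---|---|---|
| Gumbel, logistic, Laplace | $1$ | $1$ | $m$ |
| Gaussian | $\sqrt{\log m}$ | $\log m$ | $m$ |
| Reflected Gumbel | $\log m$ | $\log^2m$ | $m$ |
| Beta$(\alpha,\alpha)$, $\alpha>2$ | $m^{1/\alpha}$ | $m^{2/\alpha}$ | $m$ |
| Uniform | $m$ | $m$ | $m$ |

The third row reveals an asymmetry of the Plackett–Luce model. A constant number of rankings determines the probabilities of finishing first, while the probabilities of finishing last require order $\log^2m$.

## 7 Proofs

By *statistical distance* we mean the largest difference between the probabilities that two laws assign to an event.

### 7.1 A proof for Theorem 1

Let $\theta_2=\dots=\theta_m=0$, and choose $\theta_1$ so that $p_1=2/3$. Let $\varphi$ be the fraction of datasets that algorithm 1 does not win. The event $\varphi\in[1/4,1/2]$ has positive probability for every $n\ge2$, and this probability tends to one. Hence it is at least $c$.

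On this event, $\hat p_1^w\le w_1+1/2$. If $w_1\le1/12$, the error is at least $1/12$. Otherwise, the past winners other than algorithm 1 receive a total estimate of at least $w_1\varphi\ge1/48$. Their true mass is at most $n/(3(m-1))\le1/96$. $\square$

### 7.2 A proof for Theorem 2

Since $D_{\rm TV}\le2$, we may assume that $k$ exceeds a universal constant and that $k\ge96h^2$.

Let $M$ be the highest score on a dataset, and let $\Phi$ be its distribution function. Define
$$a_x(t)=\bar F(x-t),\qquad N_S(x)=\sum_{j\in S}a_x(\theta_j),\qquad g(t)=\mathbb E\,a_M(t).$$
Thus $N_S(x)$ is the expected number of scores in $S$ that exceed $x$. Since $\Phi(z)=\prod_j(1-a_z(\theta_j))$, we have
$$N_{\{1,\dots,m\}}(z)\le\log(1/\Phi(z)). \tag{3}$$
Further, $p_j=\int f(z-\theta_j)\prod_{l\ne j}(1-a_z(\theta_l))\,dz$ and $g(\theta_j)=\int f(z-\theta_j)\Phi(z)\,dz$. Therefore, for every $z$,
$$p_j-g(\theta_j)=\mathbb E\big[\mathbb I(j\text{ wins})\,a_M(\theta_j)\big],\qquad \Phi(z)a_z(\theta_j)\le g(\theta_j)\le p_j. \tag{4}$$

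From now on we use the labels of Step 1. Let $y_1\ge\dots\ge y_m$ be the true strengths in decreasing order. The sorting error is measured by
$$\Delta=\sum_j|g(\theta_j)-g(y_j)|,\qquad \Delta_z=\sum_j|a_z(\theta_j)-a_z(y_j)|.$$

**Proposition 1.** $\mathbb E\Delta\le Ch/\sqrt k$.

*Proof.* By Jensen's inequality and (1), $g'(t)=\mathbb EJ(a_M(t))\le J(g(t))\le h(g(t)+2/m)$. Hence, for every $j$ and $\tau$,
$$g'(\tau)\le h\,\big(g(\theta_j)+2/m\big)\,e^{h|\tau-\theta_j|}. \tag{5}$$

The difference of two noise variables is symmetric and log-concave. Its density at zero is $\int f^2=\int_0^1J\ge1/4$, so its hazard rate is at least $1/2$ on $[0,\infty)$. Its survival function $v$ thus satisfies $v'\le-v(1-v)/2$ there, which gives $v(d)\le1/(1+e^{d/2})$. By Chernoff's bound, an algorithm that is weaker by $d$ wins the majority with probability at most
$$\kappa(d)=\cosh(d/4)^{-k}.$$
Notice that $\kappa(d+d')\le\kappa(d)\kappa(d')$ for $d,d'\ge0$.

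Fix $\tau$ different from all strengths. Let $A=\{j:\theta_j>\tau\}$, $t=|A|$, $\hat A=\{1,\dots,t\}$ and $e_\tau=|A\setminus\hat A|$. Let $U(A)$ count the pairs in which an outsider wins the majority against a member of $A$.

The members of $A$ have $\binom t2+t(m-t)-U(A)$ victories in total. The set $\hat A$ maximizes this total among sets of size $t$, so $U(\hat A)\le U(A)$. Every pair in $(A\setminus\hat A)\times(\hat A\setminus A)$ is counted by $U(A)$ or by $U(\hat A)$. Therefore $e_\tau^2\le2U(A)$, and
$$\mathbb Ee_\tau\le\Big(2\sum_{i\in A}\kappa(\theta_i-\tau)\sum_{j\notin A}\kappa(\theta_j-\tau)\Big)^{1/2}\le\sum_j\kappa(\theta_j-\tau).$$

Exactly $2e_\tau$ labels $j$ have $\tau$ between $\theta_j$ and $y_j$. Hence $\Delta=2\int e_\tau g'(\tau)\,d\tau$. Applying (5) and $\sum_jg(\theta_j)\le1$,
$$\mathbb E\Delta\le6h\int e^{h|s|}\kappa(s)\,ds\le\frac{Ch}{\sqrt k}.$$
The last step uses $\kappa(s)\le\exp(-k\min(s^2,|s|)/48)$ and $k\ge96h^2$. $\square$

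Next we analyze Step 4. For a root $S$, let $q_S$ be the distribution on $S$ that Step 4 produces from a unit mass.

**Proposition 2.** *Condition on batches 1 and 2. Let $z$ satisfy $\Phi(z)\ge1/k$, and assume that $N_S(z)\le\mu$ for every root $S$. Then*
$$\mathbb E\sum_{\text{roots }S}\ \sum_{j\in S}\big|N_S(z)q_S(j)-a_z(\theta_j)\big|\le4\Delta_z+C\Big(\mu\log^2k+\frac{\log k}k\Big).$$

*Proof.* We refer to the intervals processed in Step 4 as nodes. There are at most $k2^r$ nodes of depth $r$.

If a node $S$ of depth $r$ is cut, let $x_S$ be its $D_r$th highest score on the extra dataset. Its two children $S'$ have shares $\pi_{S'}=1/2$. If $S$ is not cut, let $x_S=-\infty$, with $a_{-\infty}\equiv1$. Its children are then its singletons, with shares $1/|S|$, and they are not counted as nodes.

**(a) Concentration.** Let $\eta_r=2^{-r}/k$. We claim that with probability at least $1-C/k$, every cut node $S$ of depth $r$ and its children $S'$ satisfy
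$$|N_S(x_S)-D_r|\le\eta_rD_r,\qquad\left|\frac{N_{S'}(x_S)}{N_S(x_S)}-\frac12\right|\le6\eta_r. \tag{6}$$

Condition on the identities and scores of the members selected at depths below $r$, and assume (6) at those depths. This determines the nodes of depth $r$. Let $S$ be one that is cut, with parent $P$.

The members of $S$ that were not selected in $P$ have independent scores, conditioned to lie below $x_P$. For such a member $j$, the conditioning changes the probability of exceeding any level by at most $a_{x_P}(\theta_j)$. Hence, for every $S'\subseteq S$ and every $x$, the conditional mean number of scores in $S'$ above $x$ differs from $N_{S'}(x)$ by at most
$$D_{r-1}+N_P(x_P)\le3D_{r-1}\le\eta_rD_r/4 .$$
For a root there is no such correction.

Write $\eta=\eta_r$ and $D=D_r$. Since $|S|>2D$, we may choose $x^-<x^+$ with $N_S(x^\pm)=(1\mp\eta)D$. Apply Kolmogorov's maximal inequality at these two levels, where the variances are at most $2D$. Except with probability $64/(\eta^2D)$, every initial segment $S'$ of $S$ has its count above $x^\pm$ within $\eta D/2$ of $N_{S'}(x^\pm)$.

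Taking $S'=S$ gives $x^-\le x_S\le x^+$, and thus the first part of (6). The first child $S'$ has exactly $D/2$ scores at least $x_S$, and $N_{S'}(x^-)-N_{S'}(x^+)\le2\eta D$. Therefore $|N_{S'}(x_S)-D/2|\le5\eta D/2$, which gives the second part.

The total failure probability is at most $\sum_r64k2^r/(\eta_r^2D_r)\le C/k$. By (3), failures contribute at most $C\log k/k$ to the expectation. We assume (6) from now on.

The levels $x_S$ decrease along every branch, because a child of a cut node has only $D_r/2<D_{r+1}$ scores at least $x_S$. They start below $z$, because a cut root has $N_S(x_S)\ge D_0/2>\log k\ge N_S(z)$.

**(b) Paying for the sorting error only once.** Call a label $j$ *remote* if $a_z(y_j)<1/(mk)$. The remote labels form a final segment. For $x\in[-\infty,z]$, let $b_x(j)=0$ if $j$ is remote, and otherwise let
$$b_x(j)=a_z(y_j)\,\frac{a_x(\theta_j)}{a_x(y_j)}.$$
Since $\bar F$ is log-concave, $b_x(j)$ is monotone in $x$. For a non-remote label it moves from $a_z(\theta_j)$ at $x=z$ to $a_z(y_j)$ at $x=-\infty$.

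Assign each root $S$ the mass $\alpha_S=N_S(z)$, and pass it down according to the shares. A node of depth $r$ has $\alpha_S\le\mu2^{-r}$. A final singleton $j$ in the root $S$ has $\alpha_j=N_S(z)q_S(j)$.

We follow the quantity $\sum_S\min\{b(S),\alpha_S\}$, summed over the current partition, where $b(S)=\sum_{j\in S}b(j)$. Start with the roots and $b(j)=a_z(\theta_j)$, so that it equals $\sum_j\alpha_j$. First replace $b$ by $b_z$. Then process every node $S$, parents before children, with two operations:

1. Replace $b$ on $S$ by $b_{x_S}$.
2. Replace $S$ by its children.

Each $b(j)$ moves monotonically, and the remote labels satisfy $\sum a_z(y_j)\le1/k$. Hence all changes of $b$ together reduce the quantity by at most $\Delta_z+1/k$. The second operation reduces it by at most
$$L_S=\min\{b(S),\alpha_S\}\,\delta_S,\qquad\delta_S=\frac12\sum_{S'}\left|\frac{b(S')}{b(S)}-\pi_{S'}\right|\le1,$$
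where $b=b_{x_S}$, and $L_S=0$ if $b(S)=0$.

At the end, the quantity is at most $\sum_j\min\{a_z(y_j),\alpha_j\}$. Therefore $\sum_j(\alpha_j-a_z(y_j))_+\le\Delta_z+1/k+\sum_SL_S$. The vectors $(\alpha_j)$ and $(a_z(\theta_j))$ have the same sum over the roots, so
$$\sum_j|\alpha_j-a_z(\theta_j)|\le4\Delta_z+\frac2k+2\sum_SL_S . \tag{7}$$

**(c) The cost of the splits.** Fix a depth $r$. The nodes with $b(S)<1/D_r$ cost at most $k2^r/D_r$ in total. At most one other node contains a remote label, and it costs at most $\mu2^{-r}$.

Consider any remaining node $S$. Let $\Lambda=-\log\bar F$, $s_j=z-y_j$ and
$$W(s)=\Lambda(s)-\Lambda(s-z+x_S),$$
with $\Lambda(-\infty)=0$. The function $W$ is nondecreasing because $\Lambda$ is convex, and
$$a_{x_S}(\theta_j)=b(j)\,e^{W(s_j)}\qquad(j\in S).$$
Let $s'$ and $s''$ be the first and last values of $s_j$ in $S$, and put $\omega_S=\min\{1,W(s'')-W(s')\}$.

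The normalized vectors $b$ and $a_{x_S}(\theta_\cdot)$ on $S$ are within statistical distance $\omega_S$. The latter gives the children their shares up to $6\eta_r$, by (6), and exactly if $S$ is not cut. Hence $\delta_S\le\omega_S+6\eta_r$. In both cases $N_S(x_S)\le2D_r$, while $b(S)\ge1/D_r$. It follows that
$$W(s')\le\gamma-1,\qquad\text{where }\gamma=1+\log(2D_r^2).$$

Define $\ell(t)=e^tJ(e^{-t})$ for $t>0$, and $\ell(t)=0$ for $t\le0$. This function is nondecreasing, and $\Lambda'=\ell(\Lambda)$ almost everywhere. As long as $W(s)\le\gamma$, we therefore have
$$W'(s)\le\ell(\Lambda(s))-\ell(\Lambda(s)-\gamma).$$
On this part of $[s',s'']$, the function $W$ increases by at least $\omega_S$. Substituting $t=\Lambda(s)$ gives
$$\omega_S\le\int_{\Lambda(s')}^{\Lambda(s'')}\Big(1-\frac{\ell(t-\gamma)}{\ell(t)}\Big)dt .$$

The integrand does not depend on $S$. For distinct nodes of depth $r$, the ranges of integration do not overlap, and they lie in $[0,T]$ with $T=\log(mk)$. Bound the integrand by $1$ for $t\le\gamma+1$, and by $\log\ell(t)-\log\ell(t-\gamma)$ beyond. The second integral telescopes, so
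$$\sum_S\omega_S\le\gamma+1+\gamma\log\frac{\ell(T)}{\ell(1)}\le C(r+2)^2\log^2k.$$
Here we used $\ell(1)\ge\ell(\log2)=1$, and $\ell(T)\le2hk\le2k^2$, which follows from (1).

By (3), the masses $\alpha_S$ at each depth sum to at most $\log k$. Summing over all depths,
$$\sum_SL_S\le\sum_{r\ge0}\Big(\frac{k2^r}{D_r}+C\mu2^{-r}(r+2)^2\log^2k+6\eta_r\log k\Big)\le C\Big(\mu\log^2k+\frac{\log k}k\Big).$$
Together with (7), this proves the proposition. $\square$

We now complete the proof of Theorem 2. Every root contains at most $k/B$ winners of batch 2. Generate these winners from uniform variables by the quantile transform, and divide $[0,1]$ into $B$ equal cells. Except with probability $Be^{-k/(8B)}\le C/k$, every cell receives more than $k/(2B)$ points. An interval of mass above $3/B$ covers two cells, so on this event $p(S)\le3/B$ for every root. We work on this event.

By (4), Proposition 2 applies with $\mu=3/(B\Phi(z))$ whenever $\Phi(z)\ge1/k$. For other $z$, its left side is at most $2\log(1/\Phi(z))$ by (3).

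Integrate over $z$ with respect to the law of $M$. The variable $\Phi(M)$ is uniform. Moreover, $\Delta_z$ integrates to $\Delta$, because the sign of $a_z(\theta_j)-a_z(y_j)$ is that of $\theta_j-y_j$. Writing $g(S)=\sum_{j\in S}g(\theta_j)$, the triangle inequality yields
$$\mathbb E\sum_{\text{roots }S}\sum_{j\in S}|g(S)q_S(j)-g(\theta_j)|\le4\Delta+C\Big(\frac{\log^3k}B+\frac{\log k}k\Big).$$
By (4) again, replacing $g$ with $p$ in this sum adds at most
$$2\sum_{j\text{ in roots}}\big(p_j-g(\theta_j)\big)\le2\,\mathbb E\min\Big\{1,\frac3{B\Phi(M)}\Big\}\le\frac{C\log B}B .$$
Finally, Step 3 estimates the masses of at most $2B$ blocks, which adds at most $\sqrt{2B/k}$. Proposition 1 and the choice of $B$ conclude the proof. $\square$

### 7.3 A proof for Theorem 3

We use Assouad's lemma [13] in the following form. Form $\lfloor m/2\rfloor$ pairs of algorithms, each with a strong and a weak member, and let the hypotheses specify which member is which. Suppose that the win probabilities within a pair differ by $\xi$. Suppose also that swapping one pair changes the law of the data by statistical distance at most $1/\sqrt2$. Then the minimax TV risk is at least $\lfloor m/2\rfloor\,\xi\,(1-1/\sqrt2)$.

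Give the strong members the strength
$$\delta=\min\Big\{\frac1{4h},\ \max\Big(\frac1{4n},\frac1{\sqrt{nI}}\Big)\Big\},$$
and give all other algorithms the strength zero. A swap shifts $2n$ independent scores by $\pm\delta$.

Since $f$ is unimodal and bounded by one, each shift has statistical distance at most $\delta$. This suffices if $\delta\le1/(4n)$. Otherwise $\delta\le1/\sqrt{nI}$, and we use $\int(\sqrt{f(x)}-\sqrt{f(x-\delta)})^2dx\le\delta^2I/4$. The total squared Hellinger distance is then at most $1/2$, which suffices as well.

It remains to bound $\xi$. Let $V$ be the highest score among the $m-1$ opponents of a strong member. The opponents of a weak member have a stochastically larger maximum, so
$$\xi\ge\mathbb E\big[\bar F(V-\delta)-\bar F(V)\big].$$
Let $V_0$ be the maximum of the same $m-1$ noise variables, so that $V_0\le V\le V_0+\delta$. The event $1/(4m)\le\bar F(V_0)\le1/(2m)$ has probability
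$$\Big(1-\frac1{4m}\Big)^{m-1}-\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac1{16}.$$

Put $x_m=\bar F^{-1}(1/m)$. By (1), $f\le2h/m$ beyond $x_m$, so $\bar F(x_m+\delta)\ge1/(2m)$. On the above event we thus have $x_m\le V-\delta\le V_0$. The hazard rate is at least $h$ beyond $x_m$, hence
$$\bar F(V-\delta)-\bar F(V)\ge(1-e^{-h\delta})\bar F(V_0)\ge\frac{h\delta}{8m}.$$
Therefore $\xi\ge h\delta/(128m)$, and the risk is at least $ch\delta$, as desired. $\square$

### 7.4 A proof for Theorem 4

Condition on Step 1. Let $T_j=\sum_{l\ge j}p_l$ and $O_j=\sum_{l>j}p_l/p_j$, so that $p_j/T_j=1/(1+O_j)$. Apply the chain rule for KL, and bound each binary divergence by the corresponding $\chi^2$ divergence. This gives
$$D_{\rm KL}(p\|\hat p)\le\sum_{j<m}\frac{p_j^2}{T_j}\Big(\hat O_j-2O_j+\frac{O_j^2}{\hat O_j}\Big). \tag{8}$$

Fix $j<m$. For $l>j$, write $c_l=c_{jl}$, $u_l=\mathbb P(j\text{ beats }l)$ and $v_l=\mathbb P(l\text{ beats }j)$. Let $c^*=\max_lc_l$.

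A set $G\ni j$ of mass $s$ meets a list with probability at least $1-(1-s)^K\ge Ks/(1+Ks)$. Given that it does, its first listed member is $j$ with probability $p_j/s$. Hence
$$\frac{v_l}{u_l}=\frac{p_l}{p_j},\qquad\mathbb P(j\text{ beats all of }G\setminus\{j\})\ge\frac{p_j}{s+1/K}. \tag{9}$$

For $A\sim{\rm Bin}(k,u)$ we have $\mathbb E[(k+1)/(A+1)]\le1/u$. Thus $\mathbb Ec_l\le1/u_l$. Taking $G=\{j,\dots,m\}$ in (9) also gives $\mathbb Ec^*\le(T_j+1/K)/p_j$. Since the batches are independent,
$$\mathbb E\hat O_j\le O_j+\frac{2T_j+1/K}{p_j(k-1)}. \tag{10}$$
The reciprocal is harder, because the comparisons within a list are dependent.

**Proposition 3.** $\mathbb E[1/\hat O_j\mid\text{batch }1]\le1/\sum_{l>j}c_lv_l$.

*Proof.* For a single list, let $Y=\sum_{l>j}c_l\,\mathbb I(l\text{ beats }j)$. Fix $s>0$, and mark each $l>j$ independently with probability $1-e^{-sc_l}$. Let $H$ count the marked algorithms that beat $j$. Then
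$$\mathbb Ee^{-sY}=\mathbb P(H=0),\qquad\psi(s):=\mathbb EH=\sum_lv_l(1-e^{-sc_l}).$$

Reveal the list, with its marks, until the first marked algorithm that beats $j$ appears. Let $Q$ be the set drawn so far. The rest of the list is distributed as the first $K-|Q|$ entries of a fresh ranking from which $Q$ is deleted. These entries are among the first $K$ of that fresh ranking. Hence the conditional mean of the remaining count is at most $\psi(s)$.

It follows that $\psi\le\mathbb P(H\ge1)(1+\psi)$, that is, $\mathbb Ee^{-sY}\le1/(1+\psi(s))$. Also, $\psi'(s)\ge e^{-sc^*}\sum_lc_lv_l$. Therefore,
$$\mathbb E\Big[\frac1{\hat O_j}\,\Big|\,\text{batch }1\Big]=(k-1)\int_0^\infty e^{-sc^*}\big(\mathbb Ee^{-sY}\big)^kds\le\frac{k-1}{\sum_lc_lv_l}\int_0^\infty\frac{\psi'(s)\,ds}{(1+\psi(s))^k}\le\frac1{\sum_lc_lv_l}.\quad\square$$

By the Cauchy–Schwarz inequality and (9),
$$\frac{O_j^2}{\sum_lc_lv_l}\le\sum_{l>j}\frac{p_l}{p_j}\cdot\frac1{c_lu_l},\qquad\mathbb E\frac1{c_lu_l}=1+\frac{1/u_l-1}{k+1}\le1+\frac{p_l+1/K}{p_j(k+1)}.$$
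Combining this with Proposition 3 and (10), the $j$th term of (8) has expectation at most
$$\frac1{k-1}\Big(2p_j+\frac1K+\beta_j\Big),\qquad\beta_j=\sum_{l\ge j}\frac{p_l^2}{T_j}. \tag{11}$$

We now average over Step 1. Extend the initial list to a complete ranking, and let $\rho_i$ be the expected win probability of its $i$th entry, so that $\sum_i\rho_i=1$. Given the earlier entries and the unordered pair in positions $i$ and $i+1$, the stronger member is at least as likely to come first. Hence $\rho_i$ is nonincreasing, and $\rho_i\le1/i$.

Notice that $\beta_j$ is the conditional mean win probability of the first member of $\{j,\dots,m\}$ to be drawn. For $j\le K$ this gives $\mathbb E\beta_j=\rho_j$. For $j>K$, the set occupies a uniformly random subset of the positions beyond $K$, independent of the ranking. Thus $\mathbb E\beta_j$ is an average of values $\rho_i$ with $i>K$, and is at most $1/K$. Consequently $\sum_j\mathbb E\beta_j\le1+(m-K)/K=m/K$. Summing (11),
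$$\mathbb ED_{\rm KL}(p\|\hat p)\le\frac{2+2m/K}{k-1}\le\frac{8m}{K(n-4)}.$$

For the lower bound, we use the pairs of Section 7.3 with win probabilities $(1\pm\delta)/m$, where $\delta^2=\min\{1/4,\ m/(54Kn)\}$. An unpaired algorithm has win probability $1/m$.

A swap multiplies the weights by $e^{\zeta}$, where $\zeta$ vanishes outside the pair and $|\zeta|\le3\delta\le3/2$. The KL divergence of a single draw is $\log\mathbb Ee^\zeta-\mathbb E\zeta\le\mathbb E\zeta^2$. By symmetry, each member of the pair is listed with probability at most $K/\lfloor m/2\rfloor\le3K/m$. By the chain rule, $n$ lists have divergence at most $54nK\delta^2/m\le1$. Pinsker's inequality and Assouad's lemma, with $\xi=2\delta/m$, give a TV risk of at least $c\delta$. $\square$

## 8 Conclusions

The value of the lower ranks depends on the upper tail of the noise. For log-concave noise with finite Fisher information, complete rankings reduce the required number of datasets from order $m$ to order $h_m^2$. This reduction needs no knowledge of the noise, and it is out of reach for linear combinations of rank counts. Under Plackett–Luce, a top-$K$ list is worth order $K$ winners for arbitrary weights.

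Our results are theoretical, and they rely on independent noise with a common law. The constants of Algorithm 1 are not optimized. Its bisection step acts only when $m$ is very large compared with $n$, so it establishes the rate rather than a practical recipe. Two questions remain open. We do not know whether the term $n^{-1/3}\log n$ in Theorem 2 can be reduced to $n^{-1/2}$ when the noise is unknown. When $I=\infty$, our bounds in general only place the sample size between the orders $h_m$ and $\min(h_m^2,m)$.
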